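# THE CONSTANT 3/2 IN SUCCESSIVE OVER-RELAXATION FOR SYMMETRIC CONSISTENTLY ORDERED MATRICES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a linear system

$$Ax=f,\qquad A=D(I-L-U), \tag{1}$$

where $D$ is diagonal and $L$, $U$ are strictly lower and upper triangular. Throughout, $A$ is a real matrix of order $n$ which is *symmetric, positive definite, consistently ordered* and not diagonal. A sweep of successive over-relaxation with factor $\omega\in(0,2)$ multiplies the error by

$$\mathcal L_\omega=(I-\omega L)^{-1}\bigl(\omega U+(1-\omega)I\bigr). \tag{2}$$

Let $\mu\in(0,1)$ be the spectral radius of $B=L+U$. By Young's theory [3], the spectral radius of $\mathcal L_\omega$ is $\sigma(\omega)^2$, where

$$\sigma(\omega)=\tfrac12\Bigl|\omega\mu+\sqrt{\omega^2\mu^2-4(\omega-1)}\Bigr|. \tag{3}$$

This function decreases up to $\omega_b=2/(1+\sqrt{1-\mu^2})$ and equals $\sqrt{\omega-1}$ from there on.

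We use the norm $\|x\|=(x^TDx)^{1/2}$. For a unit vector $y$ and a tolerance $0<\varepsilon\le\frac12$, put

$$k_\varepsilon(\omega)=\min\{k:\|\mathcal L_\omega^ky\|\le\varepsilon\},\qquad K_\varepsilon(\omega)=\min\{k:\|\mathcal L_\omega^k\|\le\varepsilon\}. \tag{4}$$

Humhal [1] proved two theorems on $k_\varepsilon$, for a fixed irreducible, diagonally dominant matrix, a fixed non-degenerate $y$, and $\varepsilon$ below some $\varepsilon_0$. The first says that, on a compact part of $(0,\omega_b)$, sufficiently close factors give counts differing by at most one. The second says that, among finitely many factors on one side of $\omega_b$, a factor nearer to $\omega_b$ never needs more sweeps. The study was continued in [2]. Neither theorem of [1] says how its thresholds depend on the matrix.

We determine what remains of these theorems when the order of the matrix is unrestricted. Let $\tilde\omega$ lie between $\omega$ and $\omega_b$, the ends included, and let $k=K_\varepsilon(\omega)$. We prove that, with an absolute constant $C$,

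$$K_\varepsilon(\tilde\omega)\le\Bigl(\frac32+C\,\frac{\log 2k}{\log(1/\varepsilon)}\Bigr)k+C. \tag{5}$$

The number $3/2$ cannot be lowered. For a tridiagonal Toeplitz matrix and a suitable tolerance, one factor needs $n+1$ sweeps, while $\omega_b$ needs $(\frac32+o(1))n$. Ratios arbitrarily near $3/2$ also occur for fixed pairs of factors, on either side of $\omega_b$. So the threshold $\varepsilon_0$ of Humhal's second theorem can be exponentially small in $n$.

For the first theorem, let $\mu$ and the factors stay in compact subsets of $(0,1)$ and $(0,2)$, and let $\varepsilon\to0$. If $0<\alpha<\frac12$, changing $\omega$ by $\varepsilon^\alpha$ multiplies $K_\varepsilon$ by at most $\frac32-\alpha+o(1)$, and this is best possible. If $\alpha>\frac12$, the count changes by a bounded amount. The statements about ratios carry over to $k_\varepsilon$ for most unit vectors $y$, provided that $k$ is large and $\log(nk)$ is small compared with $\log(1/\varepsilon)$.

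Norms of $\mathcal L_\omega^k$ have been studied in detail for the red-black ordering, where the problem splits into blocks of order two [4], [5]. For the natural ordering they may decay for a long time more slowly than the spectral radius indicates [7]. For this reason Khodak, Chow, Balcan and Talwalkar [8], in their work on choosing $\omega$, assume that the iteration stops near its asymptotic regime. No such assumption is made here, and we know of no earlier sharp comparison of counts that covers all consistent orderings. Lemma 2 below is an operator form of the tilted space-time grid used by LeVeque and Trefethen [6]. The last case in the proof of Theorem 2 obtains off-diagonal decay from polynomial approximation, an idea found in [9].

**2. The diagonals of the powers of the over-relaxation operator.** Replacing $A$ by $D^{-1/2}AD^{-1/2}$, we may suppose that $D=I$, that $U=L^T$, and that the norm is Euclidean. Put

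$$\sigma=\sigma(\omega)=e^{-\Gamma},\qquad \delta=(2-\omega)/\omega.$$

Quantities belonging to a second factor $\tilde\omega$ carry a tilde, and those belonging to $\omega_b$ carry the index $b$. Thus $\delta_b=\sqrt{1-\mu^2}$.

Define polynomials $p_t$, of degree $t$ and of the same parity as $t$, by

$$\sum_{t\ge0}p_t(z)x^t=\frac1{1-\omega zx+(\omega-1)x^2}, \tag{6}$$

and let $p_t=0$ for $t<0$. If $\xi,\xi_*$ are the roots of $\xi^2-\omega z\xi+\omega-1=0$, then

$$p_t(z)=\xi^t+\xi^{t-1}\xi_*+\dots+\xi_*^t. \tag{7}$$

Let $g\le\Gamma$ be real and let $\xi$ run over the circle $|\xi|=e^{-g}$. Since $\sigma^2\ge|\omega-1|$, the number $\xi_*=(\omega-1)/\xi$ has modulus at most $e^{-g}$. The point $z=(\xi+\xi_*)/\omega$ runs over an ellipse centred at $0$, possibly degenerate, with real and imaginary semi-axes

$$a(g)=\cosh g-\delta\sinh g\ge0,\qquad b(g)=\delta\cosh g-\sinh g\ge0. \tag{8}$$

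Denote the filled ellipse by $E(\omega,g)$. By (7) and the maximum principle, $|p_t|\le(t+1)e^{-gt}$ on it.

By (3), $a(\Gamma)=\mu$ for $\omega\le\omega_b$, while $a(\Gamma)\ge\mu$ and $b(\Gamma)=0$ for $\omega\ge\omega_b$. So $E(\omega,\Gamma)$ always contains the spectrum of the symmetric matrix $B$, and

$$\|p_t(B)\|\le(t+1)\sigma^t. \tag{9}$$

**Lemma 1:** *If $E(\omega,g)\subset E(\tilde\omega,\tilde g)$, then $\tilde p_t=\sum_{s=0}^tc_sp_s$ with $|c_s|\le2(t+1)e^{gs-\tilde gt}$.*

**Proof:** With $z$ and $\xi_*$ as above, $(\xi-\xi_*)p_s(z)=\xi^{s+1}-\xi_*^{s+1}$. Hence $c_s$ is the coefficient of $\xi^{s+1}$ in the Laurent polynomial $(\xi-\xi_*)\tilde p_t(z)$. On $|\xi|=e^{-g}$ this has modulus at most $2e^{-g}(t+1)e^{-\tilde gt}$. Cauchy's estimate gives the result. ∎

Consistent ordering means that there are integers $l_1,\dots,l_n$ such that $l_i-l_j=1$ whenever $i>j$ and $A_{ij}\ne0$. For a matrix $Y$, let its *$d$-th diagonal* $Y^{[d]}$ be obtained by keeping the entries with $l_j-l_i=d$ and replacing the others by zero. Thus $L=B^{[-1]}$ and $U=B^{[1]}$.

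Conjugation by $S(x)=\operatorname{diag}(x^{l_i})$ multiplies $Y^{[d]}$ by $x^{-d}$. So $Y^{[d]}$ is the mean of $x^dS(x)YS(x)^{-1}$ over $|x|=1$, and $\|Y^{[d]}\|\le\|Y\|$. Also, $p_t(B)^{[d]}=0$ unless $t\ge|d|$ and $t\equiv d\pmod 2$.

**Lemma 2:** *The matrices $Z_m=\mathcal L_\omega^m(I-\omega L)^{-1}$, $m\ge0$, satisfy*

$$Z_m^{[d]}=p_{2m-d}(B)^{[d]}. \tag{10}$$

*In particular $Z_m^{[d]}=0$ for $d>m$, and*

$$\tfrac13\|\mathcal L_\omega^m\|\le\|Z_m\|\le\sum_{t\ge m}(t+1)\sigma^t\le\frac{(m+1)\sigma^m}{(1-\sigma)^2}. \tag{11}$$

**Proof:** For small $x\neq0$,

$$\sum_{m\ge0}x^{2m}Z_m=\bigl[(1+(\omega-1)x^2)I-\omega(L+x^2U)\bigr]^{-1}.$$

Conjugation by $S(x)$ turns $L+x^2U$ into $xB$, so by (6) it turns the right side into $\sum_t x^tp_t(B)$. Taking $d$-th diagonals, we obtain

$$\sum_mx^{2m-d}Z_m^{[d]}=\sum_tx^tp_t(B)^{[d]},$$

which proves (10). Now (11) follows from (9) and $\|I-\omega L\|\le3$. ∎

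In the next three lemmas $k=K_\varepsilon(\omega)$. The spectral radius does not exceed the norm, so

$$\sigma^{2k}\le\varepsilon,\qquad \frac1{1-\sigma}\le1+\frac1\Gamma\le4k. \tag{12}$$

**Lemma 3:** *If $\tilde\sigma\le\sigma$ and $\|\mathcal L_{\tilde\omega}^m\|\le F\varepsilon$ with $F\ge1$, then*

$$K_\varepsilon(\tilde\omega)\le m+1+4k\,\frac{\log(384k^3F)}{\log(1/\varepsilon)}.$$

**Proof:** We have $(j+1)\sigma^{j/2}\le(1-\sqrt\sigma)^{-1}\le8k$. By (11) and (12), $\|\mathcal L_{\tilde\omega}^j\|\le384k^3\varepsilon^{j/(4k)}$. Take the least $j$ for which the right side is at most $1/F$. Then $\|\mathcal L_{\tilde\omega}^{m+j}\|\le\varepsilon$. ∎

The $d$-th diagonal of $Z_m$ vanishes until $m=d$. If $d\ge k$, it is therefore small for *every* $m$. The next lemma passes this information to another factor.

**Lemma 4:** *Let $d\ge k$, $g\le\Gamma/2$ and $E(\omega,g)\subset E(\tilde\omega,\tilde g)$. Then for all $t\ge0$*

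$$\|\tilde p_t(B)^{[d]}\|\le32k^2(t+1)^3\,\varepsilon\,e^{g(2k-d)-\tilde gt}. \tag{13}$$

**Proof:** Expand $\tilde p_t$ as in Lemma 1. Only terms with $d\le s\le t$ and $s\equiv d\pmod2$ contribute. For these, $j=(s+d)/2-k$ lies between $0$ and $t$. By (10), $p_s(B)^{[d]}$ is a diagonal of $Z_{k+j}=\mathcal L_\omega^kZ_j$. Hence, by (11) and (12),

$$\|p_s(B)^{[d]}\|\le16k^2(t+1)\,\varepsilon\, e^{-\Gamma j}\le16k^2(t+1)\,\varepsilon\, e^{-g(s+d-2k)}.$$

Multiply by the bound for $|c_s|$ and sum over $s$. ∎

**Lemma 5:** *Let $y$ be uniformly distributed on the unit sphere and let $0<q<1$. With probability at least $1-q$,*

$$k-1-4k\,\frac{\log(384k^4\sqrt n/q)}{\log(1/\varepsilon)}\le k_\varepsilon(\omega)\le k. \tag{14}$$

**Proof:** The right inequality always holds. Let $v_j$ be a leading unit right singular vector of $\mathcal L_\omega^j$, so that $\|\mathcal L_\omega^jy\|\ge\|\mathcal L_\omega^j\|\,|v_j^Ty|$. The probability that $|v_j^Ty|<s$ is at most $s\sqrt n$.

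Put $F=k\sqrt n/q$. With probability at least $1-q$ we have $\|\mathcal L_\omega^j\|\le F\|\mathcal L_\omega^jy\|$ for all $j<k$. If $k_\varepsilon(\omega)<k$, apply Lemma 3 with $\tilde\omega=\omega$ and $m=k_\varepsilon(\omega)$. ∎

**3. Bounds for the number of iterations which do not depend on the order of the matrix.**

**Theorem 1:** *Let $\mathcal C$ be a compact subset of $(0,1)\times(0,2)$ and let $\alpha>0$. There are $C$ and $\varepsilon_1>0$, depending only on $\mathcal C$ and $\alpha$, with the following property. Suppose that $(\mu,\omega)$ and $(\mu,\tilde\omega)$ lie in $\mathcal C$, that $\varepsilon<\varepsilon_1$, and that $|\tilde\omega-\omega|\le\varepsilon^\alpha$.*

*a) If $\alpha\le\frac12$, then $K_\varepsilon(\tilde\omega)\le(\frac32-\alpha)K_\varepsilon(\omega)+C\log\log(1/\varepsilon)$.*

*b) If $\alpha>\frac12$, then $|K_\varepsilon(\tilde\omega)-K_\varepsilon(\omega)|\le C$.*

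**Proof:** We write $\lesssim$ for an inequality which holds up to a factor $C(\log(1/\varepsilon))^C$.

On $\mathcal C$ the number $\sigma$ is bounded away from $0$ and $1$. By (11), the powers of $\mathcal L_\omega$ and $\mathcal L_{\tilde\omega}$ decay geometrically, uniformly on $\mathcal C$. In particular $k=K_\varepsilon(\omega)\le C\log(1/\varepsilon)$. By (3), $|\tilde\sigma-\sigma|\le C\varepsilon^{\alpha/2}$. So for small $\varepsilon$ the number $\bar\sigma=\max(\sigma,\tilde\sigma)$ satisfies $\bar\sigma^{2k}\le2\varepsilon$.

The difference of the functions (6) for $\tilde\omega$ and $\omega$ equals their product multiplied by $(\tilde\omega-\omega)(zx-x^2)$. Together with (9), this gives

$$\|\tilde p_t(B)-p_t(B)\|\le C\varepsilon^\alpha(t+1)^3\bar\sigma^t.$$

Hence by (10), for $k\le m\le2k$,

$$\sum_{d\le k}\bigl\|\tilde Z_m^{[d]}-Z_m^{[d]}\bigr\|\lesssim\varepsilon^\alpha\bar\sigma^{2m-k}. \tag{15}$$

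a) Take $m=\lceil(\frac32-\alpha)k\rceil$. Then $2m-k\ge2(1-\alpha)k$, so the right side of (15) is at most $2\varepsilon$. Moreover $\|Z_m\|\le\varepsilon\|Z_{m-k}\|\le C\varepsilon$, and the same bound holds for each diagonal of $Z_m$.

It remains to estimate $\tilde Z_m^{[d]}$ for $k<d\le m$. By (8), $E(\omega,0)\subset E(\tilde\omega,-|\delta-\tilde\delta|)$. Since $|\delta-\tilde\delta|\le C\varepsilon^\alpha$ and $2m-d\le3k$, Lemma 4 gives $\|\tilde Z_m^{[d]}\|\lesssim\varepsilon$. Altogether $\|\mathcal L_{\tilde\omega}^m\|\le3\|\tilde Z_m\|\lesssim\varepsilon$. A further $C\log\log(1/\varepsilon)$ sweeps bring the norm below $\varepsilon$.

b) Take $m=k$. There are no diagonals with $d>k$, so (15) gives $\|\tilde Z_k-Z_k\|\lesssim\varepsilon^{\alpha+1/2}$. Therefore

$$\mathcal L_{\tilde\omega}^k-\mathcal L_\omega^k=(\tilde Z_k-Z_k)(I-\tilde\omega L)+(\omega-\tilde\omega)Z_kL$$

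has norm at most $\varepsilon$ when $\varepsilon$ is small. Thus $\|\mathcal L_{\tilde\omega}^k\|\le2\varepsilon$, and a bounded number of further sweeps suffices. Finally interchange $\omega$ and $\tilde\omega$. ∎

**Theorem 2:** *Let $\tilde\omega$ lie in the closed interval with ends $\omega$ and $\omega_b$. Let $0<\varepsilon\le\frac12$ and $k=K_\varepsilon(\omega)$. Then*

$$\bigl\|\mathcal L_{\tilde\omega}^{\lceil 3k/2\rceil}\bigr\|\le3000\,k^6\varepsilon, \tag{16}$$

*and (5) holds with an absolute constant $C$.*

**Proof:** We have $\tilde\sigma\le\sigma$, so (5) follows from (16) and Lemma 3.

Put $m=\lceil3k/2\rceil$. By (9), (10) and (12), the diagonals of $\tilde Z_m$ with $d\le k$ have total norm at most

$$\sum_{t\ge2k}(t+1)\sigma^t\le48k^3\varepsilon.$$

At most $k$ other diagonals occur, namely those with $k<d\le m$. For them $t=2m-d$ satisfies $2(2k-d)\le t\le2k$. It suffices to prove

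$$\|\tilde p_t(B)^{[d]}\|\le32k^2(t+1)^3\varepsilon, \tag{17}$$

since then $\|\tilde Z_m\|\le(48+864)k^6\varepsilon$, and (16) follows from (11). By Lemma 4, (17) holds whenever

$$E(\omega,g)\subset E(\tilde\omega,g/2)\quad\text{for some } g\in[0,\Gamma/2]. \tag{18}$$

If $\omega_b\le\tilde\omega\le\omega$, then $\delta\le\tilde\delta$. The ellipse $E(\omega,0)$ has semi-axes $1$ and $\delta$, so (18) holds with $g=0$.

Now let $\omega\le\tilde\omega\le\omega_b$, so that $\delta\ge\tilde\delta\ge\delta_b$. Put $\beta=b(\Gamma)\ge0$. From $a'=-b$, $b'=-a$ and $a(\Gamma)=\mu$ we get

$$\begin{aligned}a(g)&=\mu\cosh(\Gamma-g)+\beta\sinh(\Gamma-g),\\ b(g)&=\mu\sinh(\Gamma-g)+\beta\cosh(\Gamma-g).\end{aligned} \tag{19}$$

Also $a^2-b^2=1-\delta^2$ by (8), whence $\delta^2-\delta_b^2=\beta^2$. We distinguish two cases.

*Case 1: $\beta\le\mu\sinh(\Gamma/2)$.* Since $\delta=b(0)\ge\mu\sinh\Gamma$,

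$$\delta-\tilde\delta\le\delta-\delta_b\le\frac{\beta^2}{\delta}\le\frac\mu2\tanh\frac\Gamma2\le\frac{\mu\Gamma}4.$$

On the other hand, by (19),

$$b(\Gamma/4)-b(\Gamma/2)=\int_{\Gamma/4}^{\Gamma/2}a(g)\,dg\ge\frac{\mu\Gamma}4\cosh\frac\Gamma2.$$

Hence

$$\tilde b(\Gamma/4)=b(\Gamma/4)-(\delta-\tilde\delta)\cosh(\Gamma/4)\ge b(\Gamma/2).$$

We also have $\tilde a(\Gamma/4)\ge a(\Gamma/4)\ge a(\Gamma/2)$. So (18) holds with $g=\Gamma/2$.

*Case 2: $\beta>\mu\sinh(\Gamma/2)$.* Put $h=2\Gamma/3$. By (19) and $\sinh(\Gamma/3)\ge2\sinh(\Gamma/6)$,

$$a(h)\ge\mu\Bigl(\cosh\frac\Gamma3+2\sinh\frac\Gamma2\sinh\frac\Gamma6\Bigr)=\mu\cosh h.$$

By (8) this says $\delta\tanh h\le1-\mu$. It follows that

$$\tilde\delta\tanh h\le1-\mu,\qquad(1+\mu)\tanh h\le\delta_b^2/\tilde\delta\le\tilde\delta.$$

Equivalently, $\tilde a(h)\ge\mu\cosh h$ and $\tilde b(h)\ge\mu\sinh h$.

For the factor $\omega_b$ we have $\beta=0$. So by (19), $\mu\cosh h$ and $\mu\sinh h$ are the semi-axes of $E(\omega_b,\Gamma_b-h)$, and this ellipse lies in $E(\tilde\omega,h)$. Use Lemma 1 to expand $\tilde p_t$ in the polynomials belonging to $\omega_b$, and apply (9) to them. Only $s\ge d$ contributes, so

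$$\|\tilde p_t(B)^{[d]}\|\le\sum_{s=d}^t2(t+1)e^{(\Gamma_b-h)s-ht}(s+1)e^{-\Gamma_bs}\le2(t+1)^3e^{-h(t+d)}.$$

Here $h(t+d)=2hm\ge2\Gamma k$, and $e^{-2\Gamma k}\le\varepsilon$ by (12). This proves (17). ∎

**Remark.** The paper [1] also admits non-symmetric matrices for which $B$ has real eigenvalues. For these no constant can take the place of $3/2$.

Let $D=I$. Let $B$ be the direct sum of a matrix of order $N$, whose only non-zero entries are $\frac12$ on the superdiagonal, and of $0.95\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\omega_b>\frac32$, and for fixed $\varepsilon$ the count $K_{\varepsilon/2}(1)$ is bounded in $N$. For $j<N$, the $N$-th column of $\mathcal L_{3/2}^j$ has $j+1$ non-zero entries whose moduli sum to $(5/4)^j$. Its norm therefore exceeds $\frac12$, and $K_\varepsilon(3/2)\ge N$.

Replace the zeros next to the main diagonal by sufficiently small positive numbers. This preserves the bounds for $K_\varepsilon$ and gives an irreducible, diagonally dominant matrix for which $B$ has real simple eigenvalues.

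**4. Matrices showing that the constants cannot be lowered.** In this section we fix $0<r<1$ and put

$$\omega=1+r^2,\qquad\tau=2r/(1+r^2).$$

Let $u_s$ be the Chebyshev polynomials of the second kind. They are orthonormal for

$$\langle P_1,P_2\rangle=\frac2\pi\int_{-1}^1P_1(x)P_2(x)\sqrt{1-x^2}\,dx.$$

For integers $1\le J\le N/4$ put

$$x_j=\cos\frac{j\pi}N,\qquad\ell=N-2J+1,\qquad Q(x)=\prod_{i=1}^{J-1}(x^2-x_i^2).$$

**Lemma 6:** *There are a number $c_0\ge1$ and a symmetric tridiagonal matrix $X$ of order $\ell$, with zero diagonal, positive off-diagonal entries and eigenvalues $x_J,\dots,x_{N-J}$, such that for all polynomials $P$ of degree at most $2N$*

$$P(X)_{1\ell}=\langle P,W\rangle,\qquad W=c_0\,Q\cdot(u_{N-2}-u_N). \tag{20}$$

*For $J=1$ we have $X=\frac12\operatorname{tridiag}(1,0,1)$ and $c_0=1$.*

**Proof:** Put

$$\Lambda(P)=\frac2N\sum_{j=1}^{N-1}(-1)^{j-1}\sin^2\frac{j\pi}N\;P(x_j).$$

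We have $(-1)^{j-1}\sin(j\pi/N)=\sin((N-1)j\pi/N)$. The discrete orthogonality of sines then gives $\Lambda(u_{N-2})=1$, $\Lambda(u_N)=-1$, and $\Lambda(u_s)=0$ for all other $s\le3N-3$. Thus

$$\Lambda(QP)=\langle P,\,Q\cdot(u_{N-2}-u_N)\rangle\qquad\text{for }\deg P\le2N,$$

and $\Lambda(QP)=0$ for $\deg P<\ell-1$.

Write $c_0\Lambda(QP)=\sum_{j=J}^{N-J}v_jP(x_j)$, with $c_0>0$ chosen so that $\sum|v_j|=1$. Then $c_0\ge1$, because $|Q|\le1$ on $[-1,1]$. All the $v_j$ are non-zero, and $v_J>0$.

Let $X$ be the matrix of multiplication by $x$ in the orthonormal polynomials of the measure with masses $|v_j|$ at the points $x_j$. The measure is even, so $X$ has zero diagonal. The function $x_j\mapsto\operatorname{sign}v_j$ has norm one, is positive at the largest node, and is orthogonal to all polynomials of degree less than $\ell-1$. It is therefore the last orthonormal polynomial. Hence $P(X)_{1\ell}=\sum v_jP(x_j)$, which is (20). For $J=1$ the orthonormal polynomials are $u_0,\dots,u_{N-2}$. ∎

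Take $B=\tau X$. By Young's relation $(\lambda+\omega-1)^2=\lambda\omega^2\tau^2x_j^2$, the $\ell$ distinct numbers $\lambda=r^2e^{2\pi ij/N}$, $J\le j\le N-J$, are the eigenvalues of $\mathcal L_\omega$. Consequently

$$\mathcal L_\omega^N=r^{2N}I. \tag{21}$$

Now let $w\in(1,2)$ be any factor and let $N\le m\le\frac32N-J$. The matrix $(I-wL)^{-1}$ fixes the last coordinate vector, so $\mathcal L_w^m$ and the corresponding $Z_m$ have the same last column. The polynomial $p_t(z)$ belonging to $w$ is $(w-1)^{t/2}u_t\bigl(wz/(2\sqrt{w-1})\bigr)$. By (10) and (20),

$$\varphi(w):=(\mathcal L_w^m)_{1\ell}=(w-1)^{t/2}\bigl\langle u_t(\kappa x),W\bigr\rangle, \tag{22}$$

where

$$t=2m-N+2J,\qquad\kappa=\kappa(w)=\frac{w\tau}{2\sqrt{w-1}}.$$

Note that $t\equiv N\pmod2$ and $\deg W<t\le2N$.

We shall also use the following consequence of (11). If $\sigma(w)$ stays away from $1$ along a sequence of examples, then all powers of $\mathcal L_w$ are uniformly bounded. Hence

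$$\|\mathcal L_w^m\|/\varepsilon\to\infty\quad\text{implies that eventually}\quad K_\varepsilon(w)>m. \tag{23}$$

**Theorem 3:** *Fix $0<r<1$. Let $A=\operatorname{tridiag}(-r,\,1+r^2,\,-r)$ have order $n$, and let $\varepsilon=r^{2(n+1)}$. Then, as $n\to\infty$,*

$$K_\varepsilon(1+r^2)=n+1,\qquad K_\varepsilon(\omega_b)=\bigl(\tfrac32+o(1)\bigr)n.$$

**Proof:** This is the case $J=1$, $N=n+1$. The first equality follows from (21) and $\|\mathcal L_\omega^j\|\ge r^{2j}$. Theorem 2 then gives $K_\varepsilon(\omega_b)\le\frac32N+O(\log N)$.

For the lower bound take $1<c<\frac32$ and $m=\lfloor cN\rfloor$, so that $t/N\to\theta=2c-1$. Since $\mu=\tau\cos(\pi/N)$, at $w=\omega_b$ we have $\kappa=1/\cos(\pi/N)$, and $\sqrt{\omega_b-1}\to r$. We must estimate

$$I_t=\langle u_t(\kappa x),\,u_{N-2}-u_N\rangle.$$

Write $\kappa=\cosh v_0$ with $v_0>0$. Define

$$Y(\zeta)=\frac{1+\zeta^2-\sqrt{(1+\zeta^2)^2-4\kappa^2\zeta^2}}{2\kappa\zeta}$$

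in the plane cut along $\pm[e^{-v_0},e^{v_0}]$, the root being $1$ at $\zeta=0$. This function is analytic, odd, and $O(|\zeta|)$ at infinity. It satisfies $\kappa(Y+Y^{-1})=\zeta+\zeta^{-1}$. The generating function of the $u_s$ therefore gives, for small $\zeta$,

$$\sum_tu_t(\kappa x)\zeta^{t+1}=\frac1\kappa\sum_su_s(x)Y^{s+1}.$$

So $I_t$ is the coefficient of $\zeta^{t+1}$ in $(Y^{N-1}-Y^{N+1})/\kappa$.

Since $t\ge N+2$, the Cauchy integral for this coefficient can be moved onto the two cuts. By parity they contribute equally. On the two edges of the cut at $\zeta=e^{-v}$ we have $Y=e^{\pm i\gamma}$, where $\kappa\cos\gamma=\cosh v$ and $0\le\gamma\le\pi/N$. Hence

$$I_t=-\frac4{\pi\kappa}\int_{-v_0}^{v_0}e^{(t+1)v}\cos(N\gamma)\sin\gamma\,dv.$$

Substitute $v=s/N$. Then $Nv_0\to\pi$ and $N\gamma\to\sqrt{\pi^2-s^2}$. By bounded convergence,

$$N^2I_t\to\psi(\theta)=-\frac4\pi\int_{-\pi}^{\pi}e^{\theta s}\sqrt{\pi^2-s^2}\,\cos\sqrt{\pi^2-s^2}\,ds.$$

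The function $\psi$ is the Laplace transform of a non-zero continuous function with compact support. It is thus entire and not identically zero, so $\psi(2c-1)\ne0$ for all $c<\frac32$ sufficiently near $\frac32$.

For such $c$, (22) gives $|\varphi(\omega_b)|=r^{(2c-1+o(1))N}$. As $2c-1<2$, it follows that $|\varphi(\omega_b)|/\varepsilon\to\infty$. By (23), $K_\varepsilon(\omega_b)>cN$ for large $N$. ∎

In Theorem 3 the two factors approach each other as $n$ grows. To obtain fixed factors we use Cartan's minimum modulus theorem [10, Ch. I, Theorem 11] in the following form.

*There is an absolute constant $H>0$ with this property. If $F$ is holomorphic on $|z|\le6R$, with $F(0)=1$ and $|F|\le M$, then $|F|\ge M^{-H}$ on $|z|\le R$ outside a family of discs whose radii sum to at most $R/4$.*

**Theorem 4:** *Let $\omega\in(1,2)$, $0\le\alpha<\frac12$ and $1<c<\frac32-\alpha$, and choose either side of $\omega$. There is a sequence of irreducible, symmetric, positive definite tridiagonal matrices, of orders $n\to\infty$, which have a common $\omega_b$ on the chosen side and the following property. For suitable tolerances $\varepsilon$, with $n^{-1}\log(1/\varepsilon)$ tending to a finite positive limit,*

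$$K_\varepsilon(\tilde\omega)>c\,K_\varepsilon(\omega). \tag{24}$$

*Here $\tilde\omega$ lies strictly between $\omega$ and $\omega_b$, and:*

*a) if $\alpha>0$, then $|\tilde\omega-\omega|=\varepsilon^\alpha$;*

*b) if $\alpha=0$, then $\tilde\omega$ does not depend on $n$.*

*In case b) one can also arrange that $\tilde\omega=\omega_b$ instead.*

**Proof:** Write $\omega=1+r^2$. Choose $\eta>0$ with

$$(4+2H)\eta<3-2\alpha-2c, \tag{25}$$

and with $\eta<\alpha/2$ if $\alpha>0$. Choose $0<h<\eta$ with $(2h/e)^{2h}>r^\eta$. Put

$$J=1+\lfloor hN\rfloor,\qquad m=\lfloor cN\rfloor,\qquad\varepsilon=r^{(2-\eta)N}.$$

For large $N$ we have $J\le N/4$ and $t\le(2c-1+2\eta)N<2N$, so (22) applies. We first bound $|\varphi(\tilde\omega)|$ from below.

Since $\kappa(\omega)=1$ and $t>\deg W$, we have $\varphi(\omega)=0$. To find the derivative we use

$$xu_t'(x)=tu_t(x)+2\sum_{s=t-2,\,t-4,\dots}(s+1)u_s(x).$$

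The polynomial $W$ has the parity of $t$, and $u_s(1)=s+1$. Hence $\langle xu_t',W\rangle=2W(1)=-4c_0Q(1)$. Moreover

$$Q(1)=\prod_{i=1}^{J-1}\sin^2\frac{i\pi}N\ge\Bigl(\frac{2(J-1)}{eN}\Bigr)^{2(J-1)},\qquad \kappa'(\omega)=\frac1{1+r^2}-\frac1{2r^2}\ne0.$$

By the choice of $h$, for large $N$,

$$|\varphi'(\omega)|=4c_0Q(1)\,|\kappa'(\omega)|\,r^t\ge r^{t+\eta N}. \tag{26}$$

Next choose $R>0$, independent of $N$, so small that $[\omega-R,\omega+R]\subset(1,2)$ and the following hold.

(i) For complex $w$ with $|w-\omega|\le6R$ and for $z\in[-\tau,\tau]$, the roots of $\xi^2-wz\xi+w-1$ have modulus at most $r^{1-\eta/4}$.

(ii) Every $\mu$ whose optimal factor lies in $[\omega-R,\omega+R]$ satisfies $\mu\ge\tau\cos\pi h$ and gives $\sigma(\omega)\le r^{1-\eta/4}$ in (3).

This is possible by continuity, since for $R=0$ the roots have modulus $r$ and $\mu=\tau$.

The function $\varphi$ is a polynomial in $w$, equal to the corner entry of $p_t(\tau X)$ formed with the factor $w$. By (7) and (i), $|\varphi|\le(2N+1)r^{t-\eta N/2}$ on $|w-\omega|\le6R$. Put

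$$F(w)=\frac{\varphi(w)}{(w-\omega)\,\varphi'(\omega)}.$$

This polynomial satisfies $F(\omega)=1$. By (26) and the maximum principle, $|F|\le r^{-2\eta N}$ on the same disc for large $N$.

In case a) take $\tilde\omega=\omega\pm\varepsilon^\alpha$ on the chosen side. Schwarz's lemma gives

$$|F(\tilde\omega)-1|\le r^{-2\eta N}\varepsilon^\alpha/(3R),$$

which tends to $0$ because $\eta<\alpha/2$.

In case b) consider the open interval of length $R$ adjoining $\omega$ on the chosen side. By Cartan's theorem, for each large $N$ the points of this interval at which $|F|\ge r^{2H\eta N}$ have measure at least $R/2$. So some point $\tilde\omega$ has this property for infinitely many $N$. We keep only these $N$.

In both cases $|\varphi(\tilde\omega)|\ge c_1\varepsilon^\alpha r^{t+(1+2H)\eta N}$, with $c_1>0$ independent of $N$. By (25),

$$\frac{\|\mathcal L_{\tilde\omega}^m\|}{\varepsilon}\ge c_1\,r^{(2c-3+2\alpha+(4+2H)\eta)N}\to\infty. \tag{27}$$

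It remains to place $\omega_b$. Let $\mu$ be the number whose optimal factor is $\omega\pm R$, on the chosen side. For the last assertion of the theorem, let its optimal factor be $\tilde\omega$ instead. Put

$$B=\tau X\oplus\begin{pmatrix}0&\mu\\ \mu&0\end{pmatrix}.$$

Since $\|\tau X\|\le\tau\cos\pi h$, condition (ii) gives $\|B\|=\mu$. The estimate (27) remains true for the direct sum.

The small block has only the diagonals $|d|\le1$. By (9), (10) and (ii), the $N$-th power of its matrix $\mathcal L_\omega$ has norm $O(Nr^{(2-\eta/2)N})$. Together with (21), this gives

$$\|\mathcal L_\omega^N\|/\varepsilon\to0. \tag{28}$$

Finally, join the two blocks by a symmetric pair of small positive entries, and multiply the matrix by the scalar which restores $\|B\|=\mu$. For each $N$ take these entries so small that the norms in (27) and (28) change by at most a factor $2$. Then $A=I-B$ is irreducible, tridiagonal and positive definite. For large $N$, (28) gives $K_\varepsilon(\omega)\le N$, while (27) and (23) give $K_\varepsilon(\tilde\omega)>cN$. The order of $A$ is $\ell+2\sim(1-2h)N$. ∎

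**Remark.** In Theorems 3 and 4, both the counts and $\log(1/\varepsilon)$ are of order $n$. By Lemma 5, $k_\varepsilon=K_\varepsilon-O(\log n)$ at both factors, for all unit vectors $y$ outside a set of probability $1/n$. So the ratio in Theorem 3 tends to $3/2$ for $k_\varepsilon$ as well. Applying Theorem 4 with a slightly larger $c$, we also obtain (24) for $k_\varepsilon$.

These examples can be taken within the hypotheses of [1]. Their Jacobi matrices $B$ have simple eigenvalues. The matrices of Theorem 3 are strictly diagonally dominant. Those of Theorem 4 become so on replacing $A$ by $VAV$, where the diagonal matrix $V$ carries the Perron vector of $B$. This replacement does not affect the counts in the norm $(x^TDx)^{1/2}$. Humhal's non-degeneracy condition at two given factors excludes only a null set of vectors $y$.

**5. Conclusion.** Theorems 1 and 2 give, for symmetric positive definite consistently ordered matrices, forms of Humhal's two theorems that are uniform in the order. Theorems 3 and 4 show that their leading constants $\frac32-\alpha$ and $\frac32$ are best possible, both below and above $\omega_b$.

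By Theorem 4 b) and the last remark, there are fixed pairs of factors for which Humhal's threshold $\varepsilon_0$ is exponentially small in $n$ for most vectors $y$. For the count $K_\varepsilon$ nothing worse can happen. Indeed, fix $\mu$ and two distinct factors as in Theorem 2, so that $\tilde\Gamma>\Gamma$. Indices joined by a path in the graph of $B$ satisfy $|l_i-l_j|<n$, so only $d<n$ contributes in (10). Hence

$$K_\varepsilon(\tilde\omega)\le\frac n2+\frac{\log(1/\varepsilon)}{2\tilde\Gamma}+O\Bigl(\log\log\frac1\varepsilon\Bigr),\qquad K_\varepsilon(\omega)\ge\frac{\log(1/\varepsilon)}{2\Gamma}.$$

Thus $K_\varepsilon(\tilde\omega)\le K_\varepsilon(\omega)$ for $\varepsilon<e^{-Cn}$, with $C$ depending only on $\mu$, $\omega$ and $\tilde\omega$.

The examples depend on the exact identity (21), and their two factors lie close together. We have not determined the best constant for an arbitrary prescribed pair of factors, nor the true size of the lower-order term in (5).
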